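# ADAPTIVE ESTIMATION OF THE MEMORY PARAMETER OF A LINEAR PROCESS: THE OPTIMAL RATE AND A MOMENT THRESHOLD

Claude

*Autonomous unpublished manuscript*

Contents:

Abstract

1. Introduction
2. Lower bound
3. Upper bound
4. Additional lemmas
5. Proofs of Lemmas 3.1 and 3.2

References

## Abstract

For stationary Gaussian series of unknown local smoothness $\beta$, Giraitis, Robinson and Samarov (2000) placed the best adaptive rate for the memory parameter $\alpha$, under quadratic risk, between $(\log n/n)^{r(\beta)}$ and $(\log^2 n/n)^{r(\beta)}$, where $r(\beta)=\beta/(2\beta+1)$. We determine the rate in a much larger model. The increments of the series form a linear process whose independent innovations have a bounded moment of order $q\in(2,4]$, the phase of the filter is arbitrary, and $-1\le\alpha\le2$. Given only bounds on $\beta$, on $q$ and on the smoothness constant, we construct an estimator whose root mean squared error is at most of order
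$$\Big(\frac{\log n}{n}\Big)^{r(\beta)}+\frac{(n\log n)^{-(q-2)/4}}{\log n}.$$
The second term cannot be reduced even if $\beta$ and $q$ are known. The first cannot be reduced by an estimator which also attains it for a larger $\beta$. In particular, the Gaussian adaptive rate is attainable over all these linear processes if and only if $q\ge2+4r(\beta)$. The lower bound uses all-pass filters which disguise one large innovation as a Gaussian long memory series. The upper bound uses a number of moments of the periodogram which grows like $\log n$.

**Keywords:** Long range dependence; linear process; adaptive estimation; minimax rate; all-pass filter.

## 1 Introduction

Let $X_0,\dots,X_n$ be observations of a real time series with increments
$$Y_t=X_t-X_{t-1}=\mu+\sum_{s=-\infty}^\infty a_{t-s}\varepsilon_s,\qquad \sum_k a_k^2<\infty. \tag{1.1}$$
The innovations $\varepsilon_s$ are independent and satisfy
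$$E\varepsilon_s=0,\qquad E\varepsilon_s^2=1,\qquad E|\varepsilon_s|^q\le M, \tag{1.2}$$
where $2<q\le4$. Put $A(\lambda)=\sum_k a_ke^{ik\lambda}$ and $f(\lambda)=|A(\lambda)|^2/(2\pi|1-e^{i\lambda}|^2)$. When $X_t$ is itself a stationary linear process, $f$ is its spectral density. We assume that on $[-\pi,\pi]$
$$f(\lambda)=c|\lambda|^{-\alpha}(1+\Delta(\lambda)),\qquad c>0,\quad -1\le\alpha\le2,\quad |\Delta(\lambda)|\le C_2|\lambda|^\beta. \tag{1.3}$$
The constants $M>3$ and $C_2>0$ are fixed throughout.

Let $\mathcal P(\beta,q)$ be the set of laws satisfying (1.1)–(1.3). For every $q$ it contains the set $\mathcal G(\beta)$ of stationary Gaussian laws with a spectral density of the form (1.3). We measure an estimator of the memory parameter $\alpha$ by
$$R_n(\tilde\alpha,\mathcal P)=\sup_{P\in\mathcal P}E_P(\tilde\alpha-\alpha)^2 .$$
Write $\ell=\log n$, $r(\beta)=\beta/(2\beta+1)$, and
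$$\phi_n(\beta)=\Big(\frac{\ell}{n}\Big)^{r(\beta)},\qquad \rho_n(q)=\frac{(n\ell)^{-(q-2)/4}}{\ell},\qquad \psi_n(\beta,q)=\phi_n(\beta)+\rho_n(q).$$

For Gaussian series with known $\beta$, the minimax rate is $n^{-r(\beta)}$ (Giraitis, Robinson and Samarov, 1997). The case of unknown $\beta$ was studied by Giraitis, Robinson and Samarov (2000), henceforth GRS. They worked in $\mathcal G(\beta)$ with $-1<\alpha<1-\delta$, proved the lower bound $\phi_n(\beta)$, and constructed an estimator with rate $(\ell^2/n)^{r(\beta)}$. They left open the exact rate and the extension of the range of $\alpha$ to $(-1,2)$.

Iouditsky, Moulines and Soulier (2001) treated adaptation for Gaussian series whose spectrum is smooth at all nonzero frequencies; see also the survey of Moulines and Soulier (2003). Andrews and Sun (2004) gave an adaptive local polynomial Whittle estimator for linear processes with four moments, which attains the optimal rate in probability, up to a logarithmic factor. The closest result on quadratic risk without Gaussianity is that of Faÿ (2010). He obtained the rate $n^{-r(\beta)}$ for known $\beta$, assuming five moments, a smooth innovation distribution, and decay conditions on the filter coefficients.

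We impose nothing on the filter beyond (1.3), which involves only $|A|$, and show that the optimal adaptive rate is $\psi_n(\beta,q)$. The precise sense of optimality is given in Corollary 3.1. There are two regimes.

* If $q\ge2+4r(\beta)$, the Gaussian lower bound $\phi_n(\beta)$ of GRS is attained over the whole of $\mathcal P(\beta,q)$, including its nonstationary members. This answers both questions of GRS mentioned above. Four moments always suffice, and for $\beta=2$ the threshold is $q=3.6$.
* If $q<2+4r(\beta)$, the minimax rate is $\rho_n(q)$. It is polynomially slower than the Gaussian rate, it does not depend on $\beta$, and adaptation costs only a constant factor.

Section 2 proves the lower bound. Section 3 defines the estimator and derives the upper bound from two lemmas. These are proved in Section 5, after the preparations of Section 4.

## 2 Lower bound

**Theorem 2.1** *Let $\beta>0$ and $2<q\le4$.*

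*(i) With the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\alpha}\ \rho_n^{-2}(q)\,R_n(\tilde\alpha,\mathcal P(\beta,q))>0 .$$
*This remains true on the subclass of stationary causal linear processes with i.i.d. symmetric innovations and $\Delta\equiv0$.*

*(ii) If the mean squared error of $\tilde\alpha$ under Gaussian white noise is $O(n^{-2r(\beta)-\epsilon})$ for some $\epsilon>0$, then*
$$\liminf_{n\to\infty}\ \phi_n^{-2}(\beta)\,R_n(\tilde\alpha,\mathcal G(\beta))>0 .$$

Part (ii) is essentially Theorem 2.1 of GRS, and we include a short proof for completeness. Part (i) needs two lemmas. The first constructs a causal all-pass filter whose impulse response contains prescribed blocks. It combines two classical devices: the bounded Riesz product of Salem and Zygmund (1947), and the completion of a polynomial to a rational inner function (see Rudin, 1969, Chapter 5).

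**Lemma 2.1** *Let $b_{lt}$, $1\le l\le L$, $0\le t\le 2n$, be real numbers such that*
$$\sum_{l=1}^L\Big|\sum_{t=0}^{2n}b_{lt}e^{it\lambda}\Big|^2\le\frac1{48}\quad\text{for all }\lambda .$$
*Put $d_l=2nL3^l$ and $d=nL3^{L+1}$. There is a real sequence $(u_k)_{k\ge0}$, depending continuously on $(b_{lt})$, such that*
$$\Big|\sum_ku_ke^{ik\lambda}\Big|\equiv1,\qquad u_{d+d_l+t}=b_{lt},\qquad \sum_{k>5dj}u_k^2\le4^{-j}\quad(j\ge1).$$

PROOF OF LEMMA 2.1: Let $B_l(z)=4\sum_tb_{lt}z^t$ and
$$R(z)=\prod_{l=1}^L\{1+z^{d_l}B_l(z)-z^{-d_l}B_l(1/z)\}.$$
On the unit circle the $l$-th factor equals $1+2i\,\mathrm{Im}(z^{d_l}B_l(z))$. Hence $|R|\le\exp(2\sum_l|B_l|^2)\le e^{2/3}<2$ there.

Expand the product. The term indexed by $(e_l)\in\{-1,0,1\}^L$ contains only powers within $2nL$ of $\sum_l e_ld_l$, and these centres are distinct multiples of $6nL$. So the coefficient of $z^{d_l+t}$ in $R$ is $4b_{lt}$, and all powers lie in $[-d,d]$.

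Thus $S(z)=z^dR(z)/4$ is a polynomial of degree at most $2d$. The polynomial $S^\sharp(z)=z^{5d}S(1/z)$ contains only powers between $3d$ and $5d$, and $|S^\sharp|\le1/2$ on the closed unit disc. Define
$$U(z)=\frac{S(z)+z^{5d}}{1+S^\sharp(z)}=\sum_{k\ge0}u_kz^k .$$
On the circle the denominator is $z^{5d}$ times the conjugate of the numerator, so $|U|=1$. Moreover,
$$U=(S+z^{5d})\sum_{k=0}^{j-1}(-S^\sharp)^k+(-S^\sharp)^jU .$$
With $j=1$ this shows that $U$ and $S$ have the same coefficients up to order $2d$. For general $j$, the first term has degree at most $5dj$ and the second has modulus at most $2^{-j}$. Parseval's identity gives the tail bound. □

**Lemma 2.2** *Let $V^{(1)},\dots,V^{(L)}$, $L\le\ell$, be independent centred stationary Gaussian series with spectral density $g(\lambda)\le(\pi/|\lambda|)^{1/\ell}$. There is an absolute constant $K_0$ such that, with probability tending to one,*
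$$\sup_\lambda\sum_{l=1}^L\Big|\sum_{t=0}^{2n}V_t^{(l)}e^{it\lambda}\Big|^2\le K_0n\ell. \tag{2.1}$$

PROOF OF LEMMA 2.2: For large $n$, the function $g$ is bounded by an absolute constant on $|\lambda|\ge1/n$, and its integral over $|\lambda|<1/n$ is $O(1/n)$. Therefore each inner sum $S_l(\lambda)$ has $E|S_l(\lambda)|^2=O(n)$, uniformly in $\lambda$. By Gaussianity, $E\exp\{|S_l(\lambda)|^2/(Kn)\}\le2$ for an absolute constant $K$.

For $\Psi=\sum_l|S_l|^2$ it follows that $P\{\Psi(\lambda)>3Kn\ell\}\le2^Ln^{-3}\le n^{-2}$. Now $\Psi$ is a trigonometric polynomial of degree at most $2n$, so $\sup|\Psi'|\le2n\sup\Psi$. Its supremum is therefore at most twice its maximum over $13n$ equally spaced points. A union bound gives (2.1) with $K_0=6K$. □

PROOF OF THEOREM 2.1: (i) Put
$$a=\frac1\ell,\quad L=\Big\lfloor\frac{(q-2)\ell}5\Big\rfloor,\quad T^2=48K_0n\ell,\quad p=\frac{M-3}{2T^{q}},\quad \sigma^2=1-pT^2 .$$
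Note that $\sigma\to1$. Let $\varepsilon_s=\sigma\zeta_s+J_s$, where $\zeta_s$ is standard normal, $J_s$ takes each of the values $\pm T$ with probability $p/2$ and is otherwise zero, and all these variables are independent. For large $n$ we have $E|\varepsilon_s|^q\le3+2pT^q=M$, so (1.2) holds.

Let $P_1$ be the centred Gaussian law with spectral density $\sigma^2(2\pi)^{-1}(\pi/|\lambda|)^a$. It has $\alpha=a$ and $\Delta\equiv0$, and it is causal because the logarithm of its spectral density is integrable. It is the law of $\sigma\zeta+V$, where $V$ is an independent Gaussian series with spectral density $\sigma^2(2\pi)^{-1}\{(\pi/|\lambda|)^a-1\}$.

We compare $P_1$ with a mixture of laws having $\alpha=0$. Draw independent copies $V^{(1)},\dots,V^{(L)}$ of $V$, independently of $\zeta$ and $J$, and let $\Omega$ be the event (2.1). On $\Omega$, let $u$ be the filter of Lemma 2.1 for $b_{lt}=V_t^{(l)}/T$. Off $\Omega$, let $u=(1,0,0,\dots)$. Put $u_k=0$ for $k<0$ and
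$$X_t=\sum_su_{t-s}\varepsilon_s .$$
For each fixed $u$, this is a causal linear process with $f\equiv1/(2\pi)$.

Let $D=5d\lceil2\ell\rceil$. Then $\sum_{k>D}u_k^2\le n^{-2}$. Since $3^L\le n^{(q-2)/4}$, we also have
$$Dp=O(3^L\ell^2n^{1-q/2})\to0 .$$
For $0\le t\le n$ write
$$X_t=\sigma\zeta_t'+\sum_{s=-D}^nu_{t-s}J_s+Z_t,\qquad \zeta_t'=\sum_su_{t-s}\zeta_s,\quad Z_t=\sum_{s<-D}u_{t-s}J_s .$$
Given the $V^{(l)}$ and $J$, the series $\zeta'$ is standard Gaussian white noise, so it is independent of them. Also $E\sum_{t=0}^nZ_t^2\le(n+1)n^{-2}$.

For $1\le l\le L$ and $0\le j\le n$, let $\mathcal E_{lj}$ be the event that $J_s=T$ at $s=-(d+d_l+j)$ and $J_s=0$ at every other $s\in[-D,n]$. These events are disjoint. For large $n$ their union $\mathcal E$ has probability
$$L(n+1)\frac p2(1-p)^{D+n}\ge\frac{Lnp}4 .$$
Each $\mathcal E_{lj}$ is independent of $(V^{(1)},\dots,V^{(L)},\zeta',Z)$, and on $\mathcal E_{lj}\cap\Omega$
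$$X_t=\sigma\zeta_t'+V_{j+t}^{(l)}+Z_t,\qquad0\le t\le n .$$
Without $Z$, the right side has exactly the law $P_1$. Shifting $N(0,\sigma^2I)$ by a vector $z$ changes it by at most $\|z\|/\sigma$ in total variation. So the law of $(X_0,\dots,X_n)$ given $\mathcal E$ is within $P(\Omega^c)+O(n^{-1/2})=o(1)$ of $P_1$ in total variation.

Now take any estimator. If $P_1\{|\tilde\alpha|\ge a/2\}\le1/2$, its risk at $P_1$ is at least $a^2/8$. Otherwise, for large $n$, its risk averaged over $u$ is at least
$$\frac{a^2}4\cdot\frac{Lnp}4\cdot\frac14\ \asymp\ \ell^{-2}(n\ell)^{1-q/2}=\rho_n^2(q).$$
This proves (i).

(ii) By scaling, take the white noise law $P_0$ to have spectral density $f_0=1/(2\pi)$. Let $P_1$ now be Gaussian with
$$f_1(\lambda)=f_0\max(1,b/|\lambda|)^a,\qquad b=(\nu\ell/n)^{1/(2\beta+1)},\quad a=C_2\beta b^\beta,$$
where $\nu>0$. Since $x^a-1\le(a/\beta)x^\beta$ for $x\ge1$ and $a\le\beta$, we have $P_1\in\mathcal G(\beta)$ for large $n$, with $\alpha=a$.

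The covariance matrix under $P_1$ is $I+\Gamma$, with $\Gamma$ nonnegative definite and
$$\mathrm{tr}\,\Gamma^2\le2\pi(n+1)\int(f_1-f_0)^2=O(na^2b)=O(\nu\ell).$$
The Kullback–Leibler divergence of $P_1$ from $P_0$ is $\mathcal K=\frac12\mathrm{tr}\{\Gamma-\log(I+\Gamma)\}\le\frac14\mathrm{tr}\,\Gamma^2$. For small $\nu$ this is at most $\epsilon\ell/4$.

Any event of $P_1$-probability at least $1/2$ then has $P_0$-probability at least $e^{-2\mathcal K}/4\ge n^{-\epsilon/2}/4$. For large $n$, the hypothesis on $\tilde\alpha$ rules this out for the event $\{|\tilde\alpha|\ge a/2\}$. So the risk at $P_1$ is at least $a^2/8\asymp\phi_n^2(\beta)$. □

**Remark 2.1** The filters in (i) are causal but not invertible, and both they and the innovation law depend on $n$. Part (i) makes no assertion about smaller models in which the phase of $A$ is restricted, such as that of Faÿ (2010).

## 3 Upper bound

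Fix $0<\beta_*<\beta^*<\infty$ and $2<q_*<4$. From now on, $C$ denotes constants depending at most on $\beta_*,\beta^*,q_*,C_2,M$ and the constant $\kappa$ below. Inequalities are asserted for $n$ beyond a threshold depending on the same quantities.

We use the cosine bell taper, as in Velasco (1999) and GRS, and apply it after differencing, in the manner of Hurvich and Chen (2000). Let $\lambda_j=2\pi j/n$ and $h_t=(1-\cos\lambda_t)/2$. For $2\le|j|\le n/4$ put
$$w_j=\frac{\sum_{t=1}^nh_tY_te^{it\lambda_j}}{|1-e^{i\lambda_j}|\,(2\pi\sum_{t=1}^nh_t^2)^{1/2}},\qquad I_j=|w_j|^2 .$$
Our estimator combines two preliminary ones. Any estimator whose defining formula is meaningless for the given data is set to zero.

The first adapts to $\beta$. Let $\mathcal M$ be the set of powers of two in $[\ell^2,n/16]$. Put $Q_m=m^{-1}\sum_{m<j\le2m}I_j$ and, for $m\in\mathcal M$,
$$\hat\alpha_m=\log_2\frac{Q_m}{Q_{2m}},\qquad t_m=\kappa\sqrt{\ell/m}. \tag{3.1}$$
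This is a version of the averaged periodogram estimator of Robinson (1994). Starting from $0$, project successively onto the intervals $[\hat\alpha_m-t_m,\hat\alpha_m+t_m]$, $m\in\mathcal M$, in decreasing order of $m$. Call the result $\hat\alpha^{(1)}$. The rule is a variant of those of Lepskii (1990) and of Goldenshluger and Nemirovski (1997).

The second guards against a large innovation. Put
$$\gamma=\frac{\min(1,\beta_*,q_*-2)}{300},\quad\eta=n^{-\gamma},\quad N=\lceil\eta^{-5}\rceil,\quad B=\frac{128}\gamma,\quad k_0=\Big\lfloor\frac{\gamma\ell}{2\log(1+B)}\Big\rfloor .$$
For $i=1,2$ let $j_i=\lceil n^{i/3}\rceil$ and $\mathcal J_i=\{j_i+3k:0\le k<N\}$. Let
$$p_k(x)=\sum_{l=0}^k\binom kl(-1)^{k-l}\frac{x^l}{l!},$$
which is $(-1)^k$ times the Laguerre polynomial of degree $k$. Define
$$\hat u_i=\max\Big\{u>0:\ \frac1N\sum_{j\in\mathcal J_i}p_k(I_j/u)\ge-\eta\ \text{ for }1\le k\le k_0\Big\}. \tag{3.2}$$
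Informally, $\hat u_i$ is the largest Gaussian variance which can be removed from the $w_j$ while leaving their first $k_0$ even absolute moments nonnegative. The idea of estimating a Gaussian variance through positivity of deconvolved moments is due to Lindsay (1989). Kotekal (2024) showed, using a growing number of cumulants, that a Gaussian variance can be estimated at a logarithmic rate in the presence of bounded means.

Let $\hat\alpha^{(2)}$ be the projection of $\log(\hat u_1/\hat u_2)/\log(j_2/j_1)$ onto $[-1,2]$. Finally, let
$$\hat\alpha=\text{the projection of }\hat\alpha^{(1)}\text{ onto }[\hat\alpha^{(2)}-\eta,\ \hat\alpha^{(2)}+\eta]. \tag{3.3}$$

**Theorem 3.1** *There is $\kappa_0=\kappa_0(C_2,\beta^*)$ such that, for any fixed $\kappa\ge\kappa_0$, the estimator (3.3) satisfies*
$$\limsup_{n\to\infty}\ \sup_{\beta_*\le\beta\le\beta^*}\ \sup_{q_*\le q\le4}\ \psi_n^{-2}(\beta,q)\,R_n(\hat\alpha,\mathcal P(\beta,q))<\infty .$$

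Since $\psi_n(\beta^*,4)\asymp\phi_n(\beta^*)$ and $\mathcal G(\beta)\subset\mathcal P(\beta,q)$, the two parts of Theorem 2.1 give the following converse.

**Corollary 3.1** *Let $\tilde\alpha$ be any estimator with $R_n(\tilde\alpha,\mathcal P(\beta^*,4))=O(\psi_n^2(\beta^*,4))$. Then for every $0<\beta<\beta^*$ and $2<q\le4$,*
$$\liminf_{n\to\infty}\ \psi_n^{-2}(\beta,q)\,R_n(\tilde\alpha,\mathcal P(\beta,q))>0 .$$

We do not claim that the logarithm in $\phi_n$ is necessary at the endpoint $\beta=\beta^*$. The numerical constants behind (3.2) were chosen to simplify the proof and are not intended for practical use.

The proof of Theorem 3.1 rests on two lemmas. Both hold uniformly in $\beta\in[\beta_*,\beta^*]$ and $P\in\mathcal P(\beta,q)$. Let $m(\beta)$ be the largest power of two with $m^{2\beta+1}\le n^{2\beta}\ell$. Then $m(\beta)\in\mathcal M$, and
$$t_{m(\beta)}\le C\phi_n(\beta),\qquad(m/n)^\beta\le\sqrt{\ell/m}\quad\text{for }m\le m(\beta). \tag{3.4}$$

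**Lemma 3.1** *There is $\kappa_0=\kappa_0(C_2,\beta^*)$ such that, for $\kappa\ge\kappa_0$, $q_*\le q\le4$, $m\in\mathcal M$ with $m\le m(\beta)$, and $0<x\le1$,*
$$P\{|\hat\alpha_m-\alpha|>t_m+x\}\le C\ell^6n^{1-q/2}x^{-q/2}.$$

Put $\bar q=\max\{q_*,2+4r(\beta^*)\}$, and note that $\bar q<4$.

**Lemma 3.2** *For $q_*\le q\le\bar q$,*
$$E\big[(\hat\alpha^{(2)}-\alpha)^2\,1\{|\hat\alpha^{(2)}-\alpha|>\eta\}\big]\le C\rho_n^2(q).$$

PROOF OF THEOREM 3.1: If $q>\bar q$, then $\mathcal P(\beta,q)\subset\mathcal P(\beta,\bar q)$, and $\rho_n(\bar q)\le\phi_n(\beta)$. So we may assume $q\le\bar q$.

Let $e_m=(|\hat\alpha_m-\alpha|-t_m)_+$, the distance from $\alpha$ to the interval with index $m$. If $x'$ is the projection of $x$ onto that interval, then $|x'-\alpha|\le\max(|x-\alpha|,e_m)$. Immediately after step $m(\beta)$, the error is at most $2t_{m(\beta)}+e_{m(\beta)}$. Therefore
$$|\hat\alpha^{(1)}-\alpha|\le2t_{m(\beta)}+\max_{m\in\mathcal M,\ m\le m(\beta)}e_m .$$

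If $|\hat\alpha^{(2)}-\alpha|\le\eta$, the interval in (3.3) contains $\alpha$, so $|\hat\alpha-\alpha|\le\min(|\hat\alpha^{(1)}-\alpha|,2\eta)$. Otherwise $|\hat\alpha-\alpha|\le2|\hat\alpha^{(2)}-\alpha|$. By (3.4) and Lemma 3.2,
$$E(\hat\alpha-\alpha)^2\le C\phi_n^2(\beta)+C\rho_n^2(q)+2\sum_{m\in\mathcal M,\ m\le m(\beta)}E\min(e_m,2\eta)^2 .$$
By Lemma 3.1, each term of the sum is at most
$$\int_0^{2\eta}2xP\{e_m>x\}\,dx\le C\ell^6n^{1-q/2}\eta^{2-\bar q/2}.$$
There are $O(\ell)$ terms, and $\eta^{2-\bar q/2}$ is a fixed negative power of $n$. So the sum is $o(\rho_n^2(q))$, uniformly. □

## 4 Additional lemmas

Put $z_j=w_j/(c|\lambda_j|^{-\alpha})^{1/2}$, so that $z_{-j}=\bar z_j$, and put $\delta_j=(|j|/n)^\beta+1/|j|$. Parts (b) and (c) of the first lemma are of the same type as Lemma 3.1 of GRS. Part (a) is the only information on individual coefficients that we shall need.

**Lemma 4.1** *Let $2\le|j|,|k|\le n/4$. Then $z_j=\sum_sv_{js}\varepsilon_s$, and with $C$ depending only on $C_2$ and $\beta^*$:*

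*(a) $|v_{js}|^2\le C/n$ for all $s$;*

*(b) $|Ez_j\bar z_k|\le C(1+|j-k|)^{-3/2}$;*

*(c) $|Ez_j\bar z_k-1\{j=k\}|\le C(\delta_j+\delta_k)$ if $j=k$ or $|j-k|\ge3$.*

PROOF OF LEMMA 4.1: Let $H_j(\lambda)=(2\pi\sum h_t^2)^{-1/2}\sum_th_te^{it(\lambda_j-\lambda)}$. The sequences $h_t$ and $h_t^2$ are trigonometric polynomials in $\lambda_t$ of degrees one and two. So $H_j(0)=0$, which removes $\mu$, and $\int_{-\pi}^\pi H_j\bar H_k=1\{j=k\}$ for the pairs in (c). Summation by parts gives the standard bound ((5.5) in GRS)
$$|H_j(\lambda)|\le C\sqrt n\,(1+y)^{-3},\qquad y=n|\lambda-\lambda_j|,\quad|\lambda|\le\pi .$$

Let $g(\lambda)=|1-e^{i\lambda}|^2|\lambda|^{-\alpha}$, so that $Y_t$ has spectral density $cg(1+\Delta)$. Put
$$R_j(\lambda)=\{g(\lambda)(1+\Delta(\lambda))/g(\lambda_j)\}^{1/2},\qquad F_j=R_jH_j .$$
Then $v_{js}=(cg(\lambda_j))^{-1/2}(2\pi)^{-1}\int A(\lambda)H_j(\lambda)e^{is\lambda}d\lambda$, and hence
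$$|v_{js}|\le\int|F_j|,\qquad Ez_j\bar z_k=\int F_j\bar F_k . \tag{4.1}$$

Write $x=|\lambda-\lambda_j|/|\lambda_j|=y/(2\pi|j|)$. Since $g(\lambda)\asymp|\lambda|^{2-\alpha}$ with $0\le2-\alpha\le3$, we have $R_j\le C(1+x)^{3/2}$. For $x\le1/2$, the bound $|(\log g)'(\lambda)|\le C/|\lambda|$ gives $|R_j-1|\le C(x+|\lambda_j|^\beta)$. So for all $\lambda$,
$$|R_j-1|\le C(|\lambda_j|^\beta+x+x^{3/2})\le C\delta_j(1+y)^{3/2}.$$
Consequently
$$|F_j|\le C\sqrt n\,(1+y)^{-3/2},\qquad|F_j-H_j|\le C\delta_j\sqrt n\,(1+y)^{-3/2}.$$
Insert these in (4.1). This gives (a) and (c) directly. For (b), use
$$\int_{\mathbb R}(1+|y|)^{-3/2}(1+|y-b|)^{-3/2}dy\le C(1+|b|)^{-3/2}.\qquad\square$$

Below, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. We identify $\mathbb C^N$ with $\mathbb R^{2N}$. The next lemma is an inequality of Fuk–Nagaev type.

**Lemma 4.2** *Let $m\ge\ell$. Let $\mathbf v_s$ be vectors in a Euclidean space, put $\Sigma=\sum_s\mathbf v_s\mathbf v_s^T$, and suppose that*
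$$\|\mathbf v_s\|^2\le K/n,\qquad\mathrm{tr}\,\Sigma\le K,\qquad\|\Sigma\|\le K/m .$$
*Let $Q=\|\sum_s\mathbf v_s\varepsilon_s\|^2$. There are $K'=K'(K)$ and $C=C(K,M)$ such that, for large $n$ and $K'\sqrt{\ell/m}\le x\le1$,*
$$P\{|Q-EQ|>x\}\le C\ell^6n^{1-q/2}x^{-q/2}.$$

PROOF OF LEMMA 4.2: We use the following special case of Theorem 3.3 of Giné, Latała and Zinn (2000), combined with the decoupling inequality of de la Peña and Montgomery-Smith (1995). Let $\tilde\varepsilon_s$ be finitely many independent centred variables with $E\tilde\varepsilon_s^2\le1$ and $\|\mathbf v_s\tilde\varepsilon_s\|\le b$. Then for $u\ge1$, outside an event of probability at most $Ce^{-u}$,
$$\Big|\sum_{s\ne t}\langle\mathbf v_s,\mathbf v_t\rangle\tilde\varepsilon_s\tilde\varepsilon_t\Big|\le C\big\{(u\,\mathrm{tr}\,\Sigma^2)^{1/2}+u\|\Sigma\|+u^{3/2}b\|\Sigma\|^{1/2}+u^2b^2\big\}, \tag{4.2}$$
where $C$ is absolute.

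By passing to a limit, we may assume that only finitely many $\mathbf v_s$ are nonzero. Put $y=x\ell^{-3}$ and
$$\omega=y^{-q/2}\sum_sE\|\mathbf v_s\varepsilon_s\|^q\le MK^{q/2}\ell^6n^{1-q/2}x^{-q/2}.$$
If $\omega>1$ there is nothing to prove, so suppose $\omega\le1$. In the rest of this proof, constants depend only on $K$.

Let $\varepsilon_s'=\varepsilon_s1\{\|\mathbf v_s\varepsilon_s\|^2\le y\}$, $\tilde\varepsilon_s=\varepsilon_s'-E\varepsilon_s'$ and $\mathbf b=\sum_s\mathbf v_sE\varepsilon_s'$. Then $\|\mathbf v_s\tilde\varepsilon_s\|\le2\sqrt y$, and $\omega\le1$ implies
$$\|\mathbf b\|\le\sqrt y,\qquad0\le EQ-\sum_sE\|\mathbf v_s\tilde\varepsilon_s\|^2\le2y,\qquad\sum_sE\|\mathbf v_s\tilde\varepsilon_s\|^4\le16y^2 .$$
Outside an event of probability at most $\omega$, no truncation takes effect, and
$$Q=\|\mathbf b\|^2+2\sum_s\langle\mathbf b,\mathbf v_s\rangle\tilde\varepsilon_s+\sum_s\|\mathbf v_s\tilde\varepsilon_s\|^2+\sum_{s\ne t}\langle\mathbf v_s,\mathbf v_t\rangle\tilde\varepsilon_s\tilde\varepsilon_t .$$

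Apply Bernstein's inequality to the first two sums, and (4.2) with $u=2\ell$ to the third. Outside an event of probability $O(n^{-2})$, the three sums differ from their means by at most
$$C(\sqrt{y\ell/m}+y\ell),\qquad Cy\ell,\qquad C(\sqrt{\ell/m}+\ell^{3/2}\sqrt{y/m}+y\ell^2),$$
respectively. Then $|Q-EQ|\le C(\sqrt{\ell/m}+x/\ell)$, which is at most $x$ if $K'=2C$ and $\ell\ge2C$. The total exceptional probability, $\omega+O(n^{-2})$, has the required order. □

For the next lemma fix $i\in\{1,2\}$. Put $u_i=c\lambda_{j_i}^{-\alpha}$ and
$$W_j=w_j/\sqrt{u_i}=(j/j_i)^{-\alpha/2}z_j,\qquad W=(W_j)_{j\in\mathcal J_i}=\sum_s\mathbf v_s\varepsilon_s .$$
By Lemma 4.1,
$$\text{every coordinate of }\mathbf v_s\text{ has modulus at most }Cn^{-1/2},\qquad\sum_s\|\mathbf v_s\|^2\le CN. \tag{4.3}$$
A standard complex normal variable is one with independent $N(0,1/2)$ real and imaginary parts.

**Lemma 4.3** *Let $q_*\le q\le4$. On an extension of the probability space there are independent random vectors $\xi,G\in\mathbb C^N$ with the following properties. The coordinates of $G$ are i.i.d. standard complex normal. The vector $\xi$ is either zero or equal to $\mathbf v_s\varepsilon_s$ for some random index $s$. Finally,*
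$$P\{\|W-\xi-G\|>3\eta^3\}\le C\eta\,n^{1-q/2}.$$

PROOF OF LEMMA 4.3: We use Theorem 1.1 of Zaitsev (1987), in the coupling form given by Strassen's theorem. Let $S$ be a sum of independent centred vectors in $\mathbb R^d$, each of norm at most $b$, and let $x>0$. Then $S$ can be coupled with a centred Gaussian vector $S'$ having the same covariance matrix, so that
$$P\{\|S-S'\|>x\}\le Cd^{5/2}\exp\{-x/(Cd^{5/2}b)\}, \tag{4.4}$$
where $C$ is absolute. Taking weak limits of couplings extends this to series which converge in mean square.

Put $\tau=\eta^{16}$. By (4.3), $\|\mathbf v_s\|^2\le CN/n\le\tau^2$. Call $s$ *large* if $\|\mathbf v_s\varepsilon_s\|>\tau$. This has probability at most $\omega_s=\tau^{-q}E\|\mathbf v_s\varepsilon_s\|^q$, and
$$\omega=\sum_s\omega_s\le C\tau^{-4}N^2n^{1-q/2}\le C\eta^{-74}n^{1-q/2}.$$
Since $n^{1-q/2}\le\eta^{150}$, we have $\omega\to0$. For the same reason, the probability of two or more large indices is at most $\omega^2\le C\eta n^{1-q/2}$. If there is exactly one large index $s$, put $\xi=\mathbf v_s\varepsilon_s$. Otherwise put $\xi=0$.

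Condition on the set of large indices and on their innovations, and suppose that there is at most one such index. The other innovations remain independent. Their conditional means $\mu_s$ and variances $\sigma_s^2$ satisfy
$$\|\mathbf v_s\|\,|\mu_s|\le2\tau\omega_s,\qquad\|\mathbf v_s\|^2|\sigma_s^2-1|\le C\tau^2\omega_s .$$
Hence $W-\xi=\mathbf b+S$, where $\|\mathbf b\|\le\tau$ and $S$ is a sum of independent centred vectors of norm at most $2\tau$. The covariance matrix $\Sigma$ of $S$ is within $C\tau^2$ of that of $W$ in operator norm.

For $j\in\mathcal J_i$ we have $\delta_j\le C\eta^{100}$ and $j/j_i=1+O(\eta^{95})$. Lemma 4.1(c), applied to the pairs $(j,\pm k)$, shows that the real covariance matrix of $W$ is within $CN\eta^{95}$ of $I/2$. So $\|2\Sigma-I\|\le C\eta^{32}$.

Apply (4.4) with $d=2N$, $b=2\tau$ and $x=\eta^3$. Here $x/(d^{5/2}b)\ge\eta^{-1/2}/C$, so the right side of (4.4) is $O(n^{-2})$. Put $G=(2\Sigma)^{-1/2}S'$. Outside a further event of probability $O(n^{-2})$,
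$$\|S'-G\|\le C\eta^{32}\|G\|\le\eta^3 .$$

When there are two or more large indices, draw $G$ independently. The conditional law of $G$ is then always $N(0,I/2)$, so $G$ is independent of $\xi$. □

The last lemma collects classical properties of the Laguerre polynomials.

**Lemma 4.4** *Let $k\ge1$, $x\ge0$, $u>0$ and $\xi\in\mathbb C$, and let $G$ be standard complex normal. Then:*

*(a) $Ep_k(|\xi+G|^2)=|\xi|^{2k}/k!$;*

*(b) $p_k(x)=\sum_{l=0}^k\binom kl(u-1)^{k-l}u^lp_l(x/u)$;*

*(c) $p_k(x)\ge0$ if $x\ge4k$;*

*(d) $|p_k(x)|$ and $|p_k'(x)|$ are at most $(1+B)^ke^{x/B}$.*

PROOF OF LEMMA 4.4: (a) From $EG^l\bar G^{l'}=l!\,1\{l=l'\}$ we get $E|\xi+G|^{2k}/k!=\sum_l\binom kl|\xi|^{2l}/l!$. Apply binomial inversion.

(b) The linear map $y^l\mapsto x^l/l!$ sends $(y-u)^l$ to $u^lp_l(x/u)$. Apply it to $(y-1)^k=\{(y-u)+(u-1)\}^k$.

(c) The Laguerre recurrence reads $(l+1)p_{l+1}=(x-2l-1)p_l-lp_{l-1}$. For $x\ge4k$ it gives $1=p_0\le p_1\le\dots\le p_k$ by induction.

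(d) Use $x^l/l!\le B^le^{x/B}$ and $B\ge1$. □

## 5 Proofs of Lemmas 3.1 and 3.2

PROOF OF LEMMA 3.1: Put
$$\bar Q_m=\frac{Q_m}{c\lambda_m^{-\alpha}}=\frac1m\sum_{m<j\le2m}(j/m)^{-\alpha}|z_j|^2,$$
so that $\hat\alpha_m-\alpha=\log_2(\bar Q_m/\bar Q_{2m})$. We have $\bar Q_m=\|\sum_s\mathbf v_s\varepsilon_s\|^2$ with
$$\mathbf v_s=m^{-1/2}\big((j/m)^{-\alpha/2}v_{js}\big)_{m<j\le2m}.$$
The bounds in Lemma 4.1(b) are summable in $k$. So for all complex $b_j$,
$$\mathrm{Var}\Big(\mathrm{Re}\sum_j\bar b_jz_j\Big)\le E\Big|\sum_j\bar b_jz_j\Big|^2\le C\sum_j|b_j|^2 .$$
Together with Lemma 4.1(a), this verifies the hypotheses of Lemma 4.2 for $\bar Q_m$ and $\bar Q_{2m}$, with $K=K(C_2,\beta^*)$.

By Lemma 4.1(c) and (3.4), both $E\bar Q_m$ and $E\bar Q_{2m}$ are within $K''\sqrt{\ell/m}$ of $\int_1^2y^{-\alpha}dy$, where $K''=K''(C_2,\beta^*)$. This integral is at least $1/2$, and $\sqrt{\ell/m}\le\ell^{-1/2}$.

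Apply Lemma 4.2 at the level $x'=K'\sqrt{\ell/m}+x/16$. Outside an event of probability at most $C\ell^6n^{1-q/2}x^{-q/2}$, both $\bar Q_m$ and $\bar Q_{2m}$ are within $x'$ of their means. They then exceed $1/4$, and
$$|\hat\alpha_m-\alpha|\le6|\bar Q_m-\bar Q_{2m}|\le12(K'+K'')\sqrt{\ell/m}+x .$$
Take $\kappa_0=12(K'+K'')$. □

PROOF OF LEMMA 3.2: Fix $i$, and take $W,\xi,G$ from Lemma 4.3. Put $\theta=q/2-1$ and $\hat u=\hat u_i/u_i$, and let
$$D_k(u)=\frac1N\sum_{j\in\mathcal J_i}p_k(|W_j|^2/u),\qquad\Xi=\max_{j\in\mathcal J_i}|\xi_j|^2,\qquad\bar\Xi=\frac1N\sum_{j\in\mathcal J_i}|\xi_j|^2 .$$
Thus $\hat u$ is the largest $u$ with $D_k(u)\ge-\eta$ for $1\le k\le k_0$. We shall find an event $\Omega_i$ with $P(\Omega_i^c)\le C\eta n^{1-q/2}$ on which
$$\log^2\hat u\le C\{\bar\Xi\,(\Xi/\ell)^\theta+\eta^2\}. \tag{5.1}$$

*Step 1: the event $\Omega_i$.* Let $\mathcal J'=\{j\in\mathcal J_i:|\xi_j|\le5\sqrt\ell\}$. We have $(1+B)^{k_0}\le\eta^{-1/2}$ and $e^{64\ell/B}=\eta^{-1/2}$. So Lemma 4.4(d) gives
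$$|p_k|\le1/\eta,\qquad|p_k'|\le1/\eta\qquad\text{on }[0,64\ell],\quad k\le k_0 . \tag{5.2}$$

Conditionally on $\xi$, apply Hoeffding's inequality to
$$\frac1N\sum_{j\in\mathcal J'}p_k(|\xi_j+G_j|^2)\,1\{|G_j|^2\le4\ell\}.$$
Outside an event of probability $O(n^{-2})$, and for all $k\le k_0$, this differs from its conditional mean by at most $C\eta^{-1}\sqrt{\ell/N}=o(\eta)$. For $j\in\mathcal J'$ we have $|\xi_j+G_j|^2\le50\ell+2|G_j|^2$. By Lemma 4.4(d), removing the indicators therefore changes the conditional mean by at most
$$\eta^{-1}E\big[e^{|G_j|^2/2}1\{|G_j|^2>4\ell\}\big]=2\eta^{-1}n^{-2}=o(\eta).$$

Outside another event of probability $O(n^{-2})$, we have $\max_j|G_j|^2\le4\ell$ and $N^{-1}\sum_j|G_j|^2\le1+\eta$. If moreover $\|W-\xi-G\|\le3\eta^3$, then by (5.2) replacing $\xi_j+G_j$ by $W_j$ changes each summand by $O(\eta^2\sqrt\ell)=o(\eta)$.

Lemmas 4.3 and 4.4(a) now give an event $\Omega_i$, of the stated probability, on which
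$$\Big|\frac1N\sum_{j\in\mathcal J'}\Big\{p_k(|W_j|^2)-\frac{|\xi_j|^{2k}}{k!}\Big\}\Big|\le\eta,\qquad1\le k\le k_0, \tag{5.3}$$
and
$$|W_j|^2\ge4\ell\ \text{ for }j\in\mathcal J_i\setminus\mathcal J',\qquad\Big(\frac1N\sum_{j\in\mathcal J_i}|W_j|^2\Big)^{1/2}\le\bar\Xi^{1/2}+1+\eta. \tag{5.4}$$

*Step 2: proof of (5.1).* We work on $\Omega_i$. Since $k_0\le\ell$, (5.4) and Lemma 4.4(c) show that the terms of $D_k(1)$ with $j\notin\mathcal J'$ are nonnegative. By (5.3), $D_k(1)\ge-\eta$ for all $k\le k_0$. The constraint with $k=1$ bounds $u$ from above. So the maximum in (3.2) exists, and $\hat u\ge1$.

Suppose first that $\Xi>\ell$. The constraint $D_1(\hat u)\ge-\eta$ and (5.4) give $(1-\eta)\hat u\le(\bar\Xi^{1/2}+1+\eta)^2$. Hence $0\le\log\hat u\le2\bar\Xi^{1/2}+4\eta$, which implies (5.1).

Suppose now that $\Xi\le\ell$, so that $\mathcal J'=\mathcal J_i$. Put $\mu_k=N^{-1}\sum_j|\xi_j|^{2k}/k!$. Using (5.3), Lemma 4.4(b), $D_0=1$, and the constraints satisfied by $\hat u$, we get
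$$\mu_k+\eta\ \ge\ D_k(1)=\sum_{l=0}^k\binom kl(\hat u-1)^{k-l}\hat u^lD_l(\hat u)\ \ge\ (\hat u-1)^k-\eta(2\hat u-1)^k .$$
Taking $k$-th roots gives $\hat u-1\le\mu_k^{1/k}+2\hat u\eta^{1/k}$. Since $\eta^{1/k}\le\eta^{1/k_0}\le(1+B)^{-2}\le1/4$, it follows that
$$\hat u-1\le2\mu_k^{1/k}+4\eta^{1/k},\qquad1\le k\le k_0 . \tag{5.5}$$

We use (5.5) twice. The choice $k=1$ gives
$$\hat u-1-4\eta\le2\bar\Xi, \tag{5.6}$$
which settles the case $\Xi=0$.

If $\Xi>0$, put $x=\Xi/\ell\in(0,1]$ and choose $k=\lceil k_0x^{1-\theta}\rceil$. Then $\mu_k^{1/k}\le e\Xi/k\le Cx^\theta$. If $k=1$, then $\eta^{1/k}=\eta$. If $k\ge2$, then $k\le2k_0x^{1-\theta}$, and so
$$\eta^{1/k}\le4^{-k_0/k}\le2^{-x^{\theta-1}}\le Cx^\theta .$$
The last inequality holds uniformly because $1-\theta\ge2-\bar q/2>0$. In either case,
$$\hat u-1-4\eta\le C(\Xi/\ell)^\theta . \tag{5.7}$$
Multiplying the bounds (5.6) and (5.7) gives $(\hat u-1-4\eta)_+^2\le C\bar\Xi(\Xi/\ell)^\theta$, and (5.1) follows.

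*Step 3: conclusion.* If $\xi=\mathbf v_s\varepsilon_s$, then $\bar\Xi=\|\mathbf v_s\|^2\varepsilon_s^2/N$, and $\Xi\le C\varepsilon_s^2/n$ by (4.3). Since $2+2\theta=q$, we always have
$$\bar\Xi\,(\Xi/\ell)^\theta\le C\Lambda_i,\qquad\Lambda_i=(n\ell)^{-\theta}\frac1N\sum_s\|\mathbf v_s\|^2|\varepsilon_s|^q .$$
By (1.2) and (4.3), $E\Lambda_i\le C(n\ell)^{1-q/2}$.

Now $\log(u_1/u_2)=\alpha\log(j_2/j_1)$ and $\log(j_2/j_1)\ge\ell/4$. So on $\Omega_1\cap\Omega_2$, (5.1) yields
$$(\hat\alpha^{(2)}-\alpha)^2\le C\ell^{-2}(\Lambda_1+\Lambda_2+\eta^2).$$
If also $|\hat\alpha^{(2)}-\alpha|>\eta$, then for large $n$ the term $C\ell^{-2}\eta^2$ is at most half of the left side and can be absorbed. Off $\Omega_1\cap\Omega_2$, the squared error is at most $9$. The expectation in the lemma is therefore at most
$$C\ell^{-2}(n\ell)^{1-q/2}+C\eta\,n^{1-q/2}\le C\rho_n^2(q).\qquad\square$$
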